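# Online Distributed ADMM on Networks: When Does the Condition Measure Enter the Social Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case social regret of the online distributed ADMM of Hosseini, Chapman and Mesbahi as a function of the condition measure $\zeta$ of the local constraints. Their bound contains a term $\zeta^2\sqrt T$ whose coefficient grows as connectivity falls. We show that the true coefficient moves the opposite way. For gradient descent with steps $k/\sqrt t$, it is $k(1-2\kappa)_+$, where on an undirected network $\kappa$ is the mean time a random walk takes to reach a constrained agent. On such a network the regret has order $\sqrt T$, $\min\{\zeta\sqrt T,T^{3/4}\}$ or $\min\{\zeta^2\sqrt T,T\}$ according as $\kappa$ is above, at or below $1/2$. The threshold and the coefficient extend to directed networks. Dual averaging on undirected networks needs $\kappa$ twice as large to be free of $\zeta$ for every step constant. All three regimes occur on the graphs of the original simulation study.

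## I. Introduction

Networked decision problems often couple a shared variable to private ones through linear constraints. Hosseini, Chapman and Mesbahi [1] considered the online problem

$$\min_{x\in\chi,\;y_i\in Y}\ \frac1n\sum_{t=1}^T\sum_{i=1}^n\{f_{i,t}(x)+\phi_i(y_i)\}\quad\text{s.t. } r_i(x,y_i):=A_ix+B_iy_i-c_i=0\ \text{ for all } i. \tag{1}$$

Their algorithm, OD-ADMM, has a gradient descent (GD) and a dual averaging (DA) version. Both of their regret bounds contain a term at least as large as

$$\frac{8\sqrt n}{1-\sigma_2(P)}\,k\zeta^2\sqrt T,$$

where $P$ is the communication matrix. This suggests that poor connectivity amplifies poor conditioning. We ask whether it does, and on which networks the condition measure affects the regret at all.

Centralized online ADMM has been analyzed by Wang and Banerjee [2], Suzuki [3], and Zhang *et al.* [4]. Their methods retain the augmented term in the $x$-update, which OD-ADMM omits. Later distributed work includes the ADMM bounds of Akbari *et al.* [5], the composite mirror descent of Yuan *et al.* [6], and the nearly optimal rates of Wan *et al.* [7] without local constraints. These distributed analyses count disagreement as an error. To our knowledge, none gives a lower bound in $\zeta$ for OD-ADMM.

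Without the augmented term, the iteration is of Arrow–Hurwicz type. Such iterations can cycle [8], [9], and the extrapolation of Chambolle and Pock [10] is the standard remedy. Our starting point is that disagreement can supply this extrapolation. Take two agents that average exactly, only the first of which has a constraint. Ignoring losses and projections, the first agent's next iterate is $2\bar x_{t+1}-\bar x_t$, where $\bar x_t$ is the network average. A related effect in coupled oscillators is called amplitude death [11].

The contribution of this work is twofold. First, we identify how much damping an arbitrary network supplies, and prove matching regret bounds for GD with the exact coefficient of $\zeta^2\sqrt T$. Second, we show that DA has a different threshold, so that on some networks it has linear regret while GD has regret $O(\sqrt T)$.

Notation is fixed in §II and the problem is stated in §III. The two theorems are proved in §IV and applied to the graphs of [1] in §V. Remaining cases are listed in §VI, and the supporting lemmas are in the Appendix.

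## II. Background and Preliminaries

The Euclidean norm is $|\cdot|$. Stacked vectors $p=(p_1,\dots,p_n)$ carry the inner product $\frac1n\sum_i\langle p_i,p_i'\rangle$ and its norm $\|\cdot\|$. A single vector is identified with the stack of its $n$ copies. We write $\bar p=\frac1n\sum_ip_i$ and $p^\perp=p-\bar p$, and $wp=(w_ip_i)_i$ for $w\in\mathbb R^n$.

The matrix $P$ is doubly stochastic, with second singular value $\sigma=\sigma_2(P)<1$. Put $W=P^T$ and $\mathcal L=I-W$. Let $\mathcal L^+$ invert $\mathcal L$ on mean-zero vectors and vanish on constants. For a nonempty set $S\subseteq[n]$, define

$$\mathcal E(p)=\langle p,\mathcal L^+p\rangle,\qquad \kappa(S)=\min\{\mathcal E(w):\ w\in\mathbb R^n_{\ge0},\ \bar w=1,\ w_i=0\text{ for }i\notin S\}.$$

Throughout, $w$ denotes the minimizer. For symmetric $P$, the number $\kappa(S)$ is the expected time for the Markov chain $P$ to reach $S$ from a uniform start (Proposition 3).

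The step sizes are $\alpha_t=k/\sqrt t$, with $\alpha_0=k$. Sums over $t$ run from $1$ to $T$. For a sequence $(p_t)$, put

$$[p]^2=\sum_t\|p_t\|^2/\alpha_t .$$

Call $(e_t)$ *tame* if $\sum_t\alpha_t\|e_t\|^2\le C\sqrt T$. A tame sequence satisfies

$$\Big|\sum_t\langle e_t,p_t\rangle\Big|\le CT^{1/4}[p],\qquad \|e_T\|\le C\sqrt T. \tag{2}$$

We also use summation by parts in two forms. For real $s_t$, and for any sequence with $e_0=0$,

$$\Big|\sum_t\frac{s_t-s_{t+1}}{\alpha_t}\Big|\le\frac{2\sup_t|s_t|}{\alpha_T}, \tag{3}$$

$$\sum_t\langle e_t-e_{t-1},p_t\rangle=\langle e_T,p_{T+1}\rangle-\sum_t\langle e_t,p_{t+1}-p_t\rangle. \tag{4}$$

## III. Problem Statement

We make the following assumptions on (1).

- The set $\chi\ni0$ is compact and convex, with diameter at most $D$.
- Each $f_{i,t}$ is convex and $L_f$-Lipschitz, and $f_t=\frac1n\sum_if_{i,t}$.
- Each $\phi_i$, with the indicator of $Y$ added, is closed, proper and convex. The minima in (5) below are attained.
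- We have $\sigma_1(A_i)\le a$ for all $i$, and $A_i=0$ for $i\notin S$. The choice $S=[n]$ is allowed.
- The Lagrangian $\sum_t\{f_t(x)+\frac1n\sum_i(\phi_i(y_i)+\langle\lambda_i,r_i(x,y_i)\rangle)\}$ has a saddle point $(x^*,y^*,\lambda^*)$ with $|\lambda_i^*|\le D_\lambda$.

Starting from $x_{i,1}=0$ and $\lambda_{i,0}=0$, agent $i$ computes

$$y_{i,t}\in\arg\min_y\Big\{\phi_i(y)+\langle\lambda_{i,t-1},r_i(x_{i,t},y)\rangle+\frac\rho2|r_i(x_{i,t},y)|^2\Big\},\qquad \lambda_{i,t}=\lambda_{i,t-1}+\rho r_{i,t}, \tag{5}$$

where $r_{i,t}=r_i(x_{i,t},y_{i,t})$. With $g_{i,t}\in\partial f_{i,t}(x_{i,t})$ and a parameter $\gamma\ge0$, set

$$u_{i,t}=A_i^T\lambda_{i,t},\qquad v_t=g_t+u_t+\gamma(u_t-u_{t-1}),\qquad v_0=0 .$$

Writing $\Pi$ for agentwise projection onto $\chi$, the two updates are

$$\text{GD: } x_{t+1}=\Pi(Wx_t-\alpha_tv_t);\qquad \text{DA: } z_{t+1}=Wz_t+v_t,\quad x_{t+1}=\Pi(-\alpha_tz_{t+1}),\quad z_1=0.$$

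For $\gamma=0$ this is Algorithm 1 of [1], with the Euclidean proximal function and the multiplier index shifted by one. The only change is that (5) also produces $y_{i,1}$, which [1] sets to zero. The two conventions agree in all our lower bounds. Taking $\gamma=1$ restores the linearized augmented term.

### A. Regret and Condition Measure

After its skew-symmetric terms cancel, the social regret bounded in [1] is $R_T=\max_jR_{j,T}$, where

$$R_{j,T}=\sum_t\Big\{f_t(x_{j,t})-f_t(x^*)+\frac1n\sum_i\Big(\phi_i(y_{i,t})-\phi_i(y_i^*)+\langle\lambda_i^*,r_i(x_{j,t},y_{i,t})\rangle+\frac\rho2|r_{i,t}|^2\Big)\Big\}.$$

Suppose that $Y$ is the whole space, $\phi_i$ is $L_\phi$-Lipschitz, and $B_i$ has full row rank. Then put $\zeta_i=L_\phi\sigma_1(A_i)/\sigma_{\min}(B_i)$. Otherwise put $\zeta_i=\infty$. This is the condition measure of [1] without its dimensional factor. Since (5) gives $-B_i^T\lambda_{i,t}\in\partial\phi_i(y_{i,t})$, we have $|u_{i,t}|\le\zeta_i$.

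For $1\le\zeta\le\infty$, let $\mathcal R_T(\zeta)$ be the supremum of $R_T$ over all instances and saddle points as above, in any dimensions, with $\frac1n\sum_i\zeta_i\le\zeta$. Let $\mathcal V_T(\zeta)$ be the corresponding supremum of the violation $\sum_t\|r_t\|^2$. Finally, set

$$\kappa=\kappa(S),\qquad \vartheta=\kappa+\gamma,\qquad \zeta_T=\min\{\zeta,T^{1/4}\}.$$

Constants may depend on $P,S,\gamma$ and the positive parameters $k,\rho,a,D,D_\lambda,L_f$. They never depend on $\zeta$, $T$ or the instance. Lower bounds are asserted for $T$ above such a constant.

## IV. Main Result

Both analyses use the quantities

$$\delta_t=x_{t+1}-x_t,\qquad K_i=\sum_t\langle u_{i,t}-u_{i,t-1},x_{i,t}-x^*\rangle,\qquad K=\frac1n\sum_iK_i .$$

Lemma 4 in the Appendix shows that the multipliers change slowly on average, however large they become. Lemma 5 reduces the social regret to a linear one:

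$$R_T\le\sum_t\langle v_t,x_t-x^*\rangle-\gamma K-\frac{\|\lambda_T\|^2}{4\rho}+C\big(1+T^{1/4}[x^\perp]\big). \tag{6}$$

### A. OD-ADMM via Distributed Gradient Descent

**Theorem 1.** *Let $m=1$ if $P$ is symmetric and $m=3/2$ otherwise. For GD and $1\le\zeta\le\infty$, the following hold.*

1. *If $\vartheta>1/2$, then $\mathcal R_T(\zeta)=\Theta(\sqrt T)$.*
2. *If $\vartheta=1/2$, then $\mathcal R_T(\zeta)$ is $\Omega(\zeta_T\sqrt T)$ and $O(\zeta_T^m\sqrt T)$.*
3. *If $\vartheta<1/2$, then $\mathcal R_T(\zeta)=\Theta(\zeta_T^2\sqrt T)$. Moreover, for finite $\zeta$,*
$$(1-2\vartheta)k\zeta^2\le\liminf_{T\to\infty}\frac{\mathcal R_T(\zeta)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathcal R_T(\zeta)}{\sqrt T}\le(1-2\vartheta)k\zeta^2+C\zeta^m .$$
4. *For every $\vartheta$, $\mathcal V_T(\zeta)=\Theta(\zeta_T^2\sqrt T)$.*

*Proof of the upper bounds.* Put

$$p_t=x_{t+1}-Wx_t=\delta_t+\mathcal Lx_t,\qquad \nu_t=-\alpha_tv_t-p_t,\qquad N=1+T^{-1/4}[p].$$

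The vector $\nu_{i,t}$ is an outward normal to $\chi$ at $x_{i,t+1}$. Also $|p_{i,t}|\le\alpha_t|v_{i,t}|$, because $(Wx_t)_i\in\chi$. From $\bar p_t=\bar\delta_t$ and $x_t^\perp=\mathcal L^+(p_t-\delta_t)$ we obtain the identity

$$-\langle p_t,x_t-x^*\rangle=\tfrac12\big(|\bar x_t-x^*|^2-|\bar x_{t+1}-x^*|^2\big)+\tfrac12|\bar p_t|^2-\mathcal E(p_t)+\langle p_t,\mathcal L^+\delta_t^\perp\rangle. \tag{7}$$

Normality gives $\alpha_t\langle v_t,x_t-x^*\rangle\le-\langle p_t,x_t-x^*\rangle+\langle\nu_t,\delta_t\rangle$. Hence (3), (7) and Lemma 6 yield

$$\sum_t\langle v_t,x_t-x^*\rangle\le\tfrac12[\bar p]^2-\sum_t\frac{\mathcal E(p_t)}{\alpha_t}+CN^m\sqrt T. \tag{8}$$

By (4), $K_i=-\sum_t\langle u_{i,t},\delta_{i,t}\rangle+O(\|u_T\|)$. Since $v-u$ is tame, (2) and Lemma 6(a),(b) give

$$K_i=\sum_t\frac{\langle p_{i,t},\delta_{i,t}\rangle}{\alpha_t}+O(N\sqrt T+\|u_T\|).$$

Substitute $\delta_t=\bar p_t+\delta_t^\perp$ and apply Lemma 6(c). Averaging over $i$ gives the first relation below, and the bound $K_i\ge-C$ of Lemma 4 gives the second:

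$$K=[\bar p]^2+O(N^m\sqrt T+\|u_T\|),\qquad \sum_t\frac{\langle p_{i,t},\bar p_t\rangle}{\alpha_t}\ge-C(N^{3/2}\sqrt T+\|u_T\|). \tag{9}$$

Proposition 3(a),(b) gives

$$\mathcal E(p_t)\ge\tfrac12\|p_t-w\bar p_t\|^2+\kappa|\bar p_t|^2+\frac2n\sum_iq_i\langle p_{i,t},\bar p_t\rangle, \tag{10}$$

where $q_i\ge0$ on $S$, and $q_i=0$ on $S$ if $P$ is symmetric. Divide by $\alpha_t$ and sum over $t$. The terms with $i\notin S$ contribute $O(N\sqrt T)$, since there $|p_{i,t}|\le\alpha_tL_f$. The terms with $i\in S$ vanish for symmetric $P$, and are otherwise bounded below by (9).

Now combine (6) and (8)–(10). The term $-\|\lambda_T\|^2/(4\rho)$ absorbs $O(\|u_T\|)$ at constant cost, leaving

$$R_T\le(\tfrac12-\vartheta)[\bar p]^2-\tfrac12[p-w\bar p]^2+CN^m\sqrt T. \tag{11}$$

If $\vartheta>1/2$, the first two terms are at most $-c_0[p]^2=-c_0(N-1)^2\sqrt T$ for a constant $c_0>0$. As $m<2$, this proves $R_T\le C\sqrt T$.

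For the other cases we bound $N$ in two ways. First, $|p_{i,t}|\le\alpha_t(\zeta_i+|v_{i,t}-u_{i,t}|)$ and $\sum_t\alpha_t\le2k\sqrt T$ give

$$N\le C\zeta,\qquad [\bar p]\le(\sqrt{2k}\,\zeta+C)T^{1/4}. \tag{12}$$

Second, Lemmas 4 and 5 give $K\le CT$, $\|u_T\|\le CT$ and $R_T\ge-CT$. Then (9) bounds $[\bar p]^2$, and (11) bounds $[p-w\bar p]^2$, by $C(T+N^m\sqrt T)$. Thus $(N-1)^2\le C(\sqrt T+N^m)$, so $N\le CT^{1/4}$.

Therefore $N\le C\zeta_T$, and (11)–(12) prove the upper bounds in parts 2 and 3. For part 4, Lemma 4 gives $\rho\sum_t\|r_t\|^2\le K+C$ and $K\le CT$, while (9) and (12) give $K\le C\zeta^2\sqrt T$. ∎

*Proof of the lower bounds.* For part 1, take $A_i=0$, $B_i=I$, $c_i=0$, $\phi_i=|\cdot|$ and $\chi=[-D/2,D/2]$. Give all agents the same loss $\pm L_fx$, with independent uniform signs. The expected regret is $\Omega(\sqrt T)$.

For the remaining parts we prescribe a rotating trajectory and solve for the losses that produce it.

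*The instance.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi$ be the disc of diameter $D$ about $0$, and put $a_0=a/\sqrt n$ and $\mu=\rho a_0^2$. Take $Y=\mathbb R^2$ and

$$A_i=a_0\sqrt{w_i}\,I,\qquad B_i=-\frac{a_0}{\zeta\sqrt{w_i}}\,I,\qquad c_i=0,\qquad\phi_i(y)=|y|,$$

with $B_i=-I$ when $w_i=0$. Then $\sigma_1(A_i)\le a$, and the mean condition measure is $\zeta$.

*The trajectory.* Let $\ell,\varepsilon\in(0,1/4]$. The $O(\cdot)$ constants below are independent of both. Put $b_t=0$ for $t\le2$ and $b_t=\min\{(1-\sqrt\varepsilon)\zeta,\ \varepsilon t^{1/4}\}$ afterwards. Define

$$\tau_t=\frac{\ell}{\max\{1,b_t\}},\qquad\omega_t=\sqrt{(1+\tau_t)\mu\alpha_t},\qquad U_t=b_t\,e^{\mathrm i(\omega_1+\dots+\omega_t)},$$

$$\xi_t=(U_t-U_{t-1})/\mu,\qquad\eta_t=\xi_{t+1}-\xi_t.$$

The increments of $b_t$, $\tau_t$ and $\omega_t$ are $O(\varepsilon t^{-3/4})$, $O(1/t)$ and $O(t^{-5/4})$, respectively. Hence

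$$\mu\eta_t=(2\cos\omega_t-2)U_t+O(\varepsilon t^{-3/4})=-\omega_t^2U_t+O(\varepsilon t^{-3/4}).$$

Together with $b_t\omega_t=O(\varepsilon)$, this gives the first two estimates below. The third follows from them:

$$\xi_t=O(\varepsilon),\qquad\eta_t=-\alpha_t\big((1+\tau_t)U_t+O(\varepsilon)\big),\qquad\eta_{t+1}-\eta_t=O(\varepsilon\alpha_t). \tag{13}$$

Let $\pi=\mathcal L^+w$, so that $\mathcal L\pi=w-\mathbf 1$, $\bar\pi=0$ and $\langle w,\pi\rangle=\kappa$. Prescribe $x_{i,t}=\xi_t+\pi_i\eta_t$ and $y_{i,t}=0$. Then $x_1=0$, $x_t=O(\varepsilon)$, and

$$\delta_t=\eta_t+O(\varepsilon\alpha_t),\qquad p_t=w\eta_t+O(\varepsilon\alpha_t),\qquad\lambda_{i,t}=\frac{\sqrt{w_i}}{a_0}(U_t+\mu\pi_i\xi_{t+1}). \tag{14}$$

For small $\varepsilon$ we have $x_{i,t}\in\chi$ and $|B_i^T\lambda_{i,t}|\le(b_t+O(\varepsilon))/\zeta<1$. The latter makes $0$ the unique minimizer in (5). By induction, GD follows the prescribed trajectory under the linear losses with gradients

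$$g_t=-p_t/\alpha_t-u_t-\gamma(u_t-u_{t-1})=w\tau_tU_t+O(\varepsilon). \tag{15}$$

These gradients are $O(\ell+\varepsilon)$. Put $g^*=\frac1T\sum_t\bar g_t$. For small $\ell$ and $\varepsilon$, the losses are $L_f$-Lipschitz and

$$x^*=0,\qquad y^*=0,\qquad\lambda_i^*=-\sqrt{w_i}\,g^*/a_0$$

is an admissible saddle point. Indeed, $\frac1n\sum_iA_i^T\lambda_i^*=-g^*$ and $|B_i^T\lambda_i^*|\le1$. Consequently

$$R_{j,T}=\sum_t\Big\{\langle\bar g_t-g^*,x_{j,t}\rangle+\frac\rho2\|r_t\|^2\Big\}. \tag{16}$$

*The regret.* Write $\approx$ for equality up to $O(\varepsilon)\sum_t\alpha_t(1+b_t)$. The $g^*$ term in (16) is $\approx0$, because $\sum_tx_{j,t}=O(\varepsilon T^{1/4})$. Since $r_{i,t}=A_ix_{i,t}$,

$$K=\rho\sum_t\|r_t\|^2,\qquad\sum_t\Big(\frac\rho2\|r_t\|^2-\langle u_t,x_t\rangle\Big)=-\frac{\|\lambda_T\|^2}{2\rho}\approx0 .$$

Substituting (15) therefore gives

$$R_{j,T}\approx-\sum_t\frac{\langle p_t,x_t\rangle}{\alpha_t}-\gamma K+\sum_t\langle g_t,x_{j,t}-x_t\rangle .$$

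Evaluate the three terms with (13)–(15), using (3) and (7) for the first and (4) for the second:

$$-\sum_t\frac{\langle p_t,x_t\rangle}{\alpha_t}\approx(\tfrac12-\kappa)\sum_t\alpha_t(1+\tau_t)^2b_t^2,\qquad K\approx\sum_t\alpha_t(1+\tau_t)b_t^2, \tag{17}$$

$$\sum_t\langle g_t,x_{j,t}-x_t\rangle\approx(\kappa-\pi_j)\sum_t\alpha_t\tau_t(1+\tau_t)b_t^2 .$$

Adding them,

$$R_{j,T}\approx\sum_t\alpha_t(1+\tau_t)b_t^2\Big\{\tfrac12-\vartheta+(\tfrac12-\pi_j)\tau_t\Big\}. \tag{18}$$

Choose $j$ with $\pi_j\le0$. For $t\ge\varepsilon^{-4}$ we have $b_t\ge1/2$, so

$$1+b_t\le6\tau_tb_t^2/\ell\le6b_t^2 .$$

Fix $\ell$ and then take $\varepsilon$ small. In these rounds the error is at most half the main term, both for $K$ in (17) and, when $\vartheta\le1/2$, in (18). Earlier rounds cost a constant. Since $b_t\ge\varepsilon\zeta_T/2$ for $t\ge T/2$, the orders in parts 2–4 follow.

For finite $\zeta$, eventually $b_t=(1-\sqrt\varepsilon)\zeta$. Letting $T\to\infty$ and then $\varepsilon\to0$ in (18) gives the lower limit in part 3. ∎

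For symmetric $P$, increasing link weights increases $\mathcal L$ in the semidefinite order, so it cannot increase $\kappa$. Better connectivity can therefore only raise the coefficient of $\zeta^2\sqrt T$. Conversely, replacing $P$ by $(1-\theta)I+\theta P$ divides $\kappa$ by $\theta$. If even one agent is unconstrained, sufficiently slow averaging removes the condition measure from the regret. The constant in part 1 still depends on $P$.

Parts 1 and 4 also show that sublinear social regret does not by itself imply asymptotic feasibility. With $\zeta=\infty$ and $\vartheta>1/2$, the loss sequence (15) gives regret $O(\sqrt T)$ and violation $\Omega(T)$.

The upper bounds can be sharpened when $P$ is symmetric and $\chi$ is a box. Let $S_l$ be a nonempty set containing the agents whose constraints involve coordinate $l$. Projection acts coordinatewise, so (10) applies to each coordinate with its own set. The upper bounds then hold with $\kappa=\min_l\kappa(S_l)$. By Proposition 3(a), the original algorithm has regret $O(\sqrt T)$, uniformly in $\zeta$, whenever each coordinate is constrained by at most half of the agents.

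### B. OD-ADMM via Distributed Dual Averaging

DA retains the part of each step that projection removes. This permits a second kind of oscillation, which jumps between opposite ends of $\chi$ and needs more damping.

**Theorem 2.** *All lower bounds of Theorem 1 hold for DA. If $P$ is symmetric, the following also hold.*

1. *If $\vartheta>1$ or $\gamma\ge1$, then $\mathcal R_T(\infty)=O(\sqrt T)$.*
2. *If $\vartheta<1$ and $k\rho a^2/n$ exceeds a number depending only on $\vartheta$, then $\mathcal R_T(\infty)=\Omega(T)$.*

*Proof.* DA follows the trajectory of Theorem 1, with $z_t=-x_t/\alpha_{t-1}$, if we subtract $(\alpha_t^{-1}-\alpha_{t-1}^{-1})Wx_t=O(\varepsilon\alpha_t)$ from (15). This preserves (17) and (18). The random-sign bound applies to every algorithm.

*Part 1.* Let $h$ be the vector of hitting times of $S$. By Proposition 3(c), $w=\mathbf 1-\mathcal Lh$ and $\bar h=\kappa$. In this proof, put $N=1+T^{-1/4}([x^\perp]+[\delta])$, and write $\simeq$ for equality up to $O(N\sqrt T+\|u_T\|)$.

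The increments $s_t=z_{t+1}^\perp-z_t^\perp$ obey $s_t=Ws_{t-1}+(v_t-v_{t-1})^\perp$, with $s_0=0$. They are tame by Lemma 4 and Young's convolution inequality. Define

$$\hat z_t=z_t+h\bar v_t,\qquad\hat x_t=\Pi(-\alpha_{t-1}\hat z_t).$$

Since $v_t=\mathcal Lz_t+\bar v_t+s_t$, we have

$$v_t=\mathcal L\hat z_t+w\bar v_t+s_t. \tag{19}$$

We pair each term of (19) with $x_t-x^*$ and sum over $t$. The last term contributes $\simeq0$, because $s_t$ is tame and has mean zero.

For the first term, symmetry and firm nonexpansiveness of $\Pi$ give

$$\langle\mathcal L\hat z_t,\hat x_t\rangle=\frac1{2n}\sum_{i,j}P_{ij}\langle\hat z_{i,t}-\hat z_{j,t},\hat x_{i,t}-\hat x_{j,t}\rangle\le-\frac{1-\sigma}{\alpha_{t-1}}\|\hat x_t^\perp\|^2 .$$

The difference $x_t-\hat x_t$ vanishes on $S$, so its norm is at most $C(\|x_t^\perp\|+\|\hat x_t^\perp\|)$. Off $S$, (19) shows that $(\mathcal L\hat z_t)_i=g_{i,t}-s_{i,t}$ is tame. By (2) and the arithmetic–geometric mean inequality,

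$$\sum_t\langle\mathcal L\hat z_t,x_t-x^*\rangle\le-c_0[\hat x^\perp]^2+CN\sqrt T. \tag{20}$$

For the middle term of (19), write

$$\langle w\bar v_t,x_t-x^*\rangle=\langle w(z_{t+1}-z_t),x_{t+1}-x^*\rangle-\langle ws_t,x_{t+1}-x^*\rangle-\langle w\bar v_t,\delta_t\rangle. \tag{21}$$

The first piece is handled by the standard dual averaging argument [12]. The point $x_{i,t}$ minimizes $F_t(x)=\langle z_{i,t},x\rangle+|x|^2/(2\alpha_{t-1})$ over $\chi$, so

$$F_{t+1}(x_{i,t+1})\ge F_t(x_{i,t})+\frac{|\delta_{i,t}|^2}{2\alpha_{t-1}}+\langle z_{i,t+1}-z_{i,t},x_{i,t+1}\rangle .$$

Summing and using $F_{T+1}(x_{i,T+1})\le F_{T+1}(x^*)$ bounds that piece by $C\sqrt T-c_0[\sqrt w\,\delta]^2$.

For the other pieces, put $\bar K=\sum_t\langle\bar u_t-\bar u_{t-1},\bar x_t-x^*\rangle$. Tameness of $u_t-u_{t-1}$ gives $\bar K\simeq K$. By (2) and (4),

$$-\sum_t\langle w\bar v_t,\delta_t\rangle\simeq\sum_t\langle w(\bar u_t-\bar u_{t-1}),x_t-x^*\rangle\simeq K .$$

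Next, symmetry gives $\overline{wz_t^\perp}=-\overline{h\,\mathcal Lz_t}$. The vector $h$ vanishes on $S$, while $(\mathcal Lz_t)_i=-\bar v_t+g_{i,t}-s_{i,t}$ off $S$. Hence $\overline{wz_{t+1}^\perp}=\kappa\bar u_t+e_t$, with $e$ tame and $e_0=0$. Taking differences and applying (2) and (4),

$$\sum_t\langle ws_t,x_{t+1}-x^*\rangle\simeq\sum_t\langle\overline{ws_t},\bar x_t-x^*\rangle=\kappa\bar K+\sum_t\langle e_t-e_{t-1},\bar x_t-x^*\rangle\simeq\kappa K .$$

Inserting these estimates and (20) into (6) yields

$$R_T\le(1-\gamma-\kappa)K-c_0\big([\hat x^\perp]^2+[\sqrt w\,\delta]^2\big)+CN\sqrt T. \tag{22}$$

The same instance is admissible with $S$ replaced by $[n]$. For that choice $h=0$, $w=\mathbf 1$ and $\hat x=x$, so

$$R_T\le(1-\gamma)K-\tfrac{c_0}{2}(N-1)^2\sqrt T+CN\sqrt T. \tag{23}$$

Under either hypothesis of part 1, some convex combination of (22) and (23) has positive weight on (23) and a nonpositive coefficient of $K$. Since $K\ge-C$, maximizing over $N$ gives $R_T\le C\sqrt T$.

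*Part 2.* Take $\chi=[-1,1]$, $A_i=a_0\sqrt{w_i}$, $B_i=c_i=0$ and $\phi_i=|\cdot|$, with $a_0$ and $\mu$ as before. Choose $\epsilon\in(0,1/2]$ and an odd integer $q\geq 1$ such that $\epsilon+1/(4q)<1-\vartheta$. Assume $k\mu\ge4\sqrt q/\epsilon$.

Split the rounds $t\ge2$ into $q$ runs of length $1$, then $q$ runs of length $2$, and so on. Give successive runs alternating signs. In round $s$ of a run with length $l$ and sign $\varsigma$, put

$$\xi_t=\varsigma,\qquad Z_t=-\frac{\varsigma\mu}2(s-\epsilon)(l+\epsilon-s).$$

Set $\xi_1=0$, $\eta_t=Z_{t+1}-Z_t$ and $U_t=\mu(\xi_1+\dots+\xi_t)$. Prescribe $z_1=0$ and $z_{i,t}=Z_t-h_i\eta_t$ for $t\ge2$.

We have $|Z_t|\ge\mu\epsilon l/4$ and $t-1\le ql^2$, so $\alpha_{t-1}|Z_t|\ge1$. Thus $x_{i,t}=\xi_t$ on $S$, and $u_t=wU_t$. For $t\ge2$, the gradients that produce this trajectory are

$$g_t=w(\eta_t-U_t-\gamma\mu\xi_t)-h(\eta_{t+1}-\eta_t).$$

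Because $q$ is odd, induction shows that $U_t/\mu$ ends each run at $\varsigma\lfloor l/2\rfloor$ or $\varsigma\lceil l/2\rceil$. Hence $U_t=\varsigma\mu(s-l/2)+O(1)$. Direct subtraction gives the same formula for $\eta_t$, including at $s=l$. All gradients, including $g_1=z_2$, are therefore bounded.

Formula (16) applies, with the saddle point defined as before. Over a complete run, telescoping gives

$$\sum\xi_t\eta_t=\mu(1-\epsilon)l+O(1),\qquad\sum\xi_t(\eta_{t+1}-\eta_t)=\mu l+O(1).$$

If $T$ ends a run of length $l$, then $T\ge ql(l-1)/2$, and so

$$\sum_t\Big(\frac\mu2\xi_t^2-U_t\xi_t\Big)=-\frac{U_T^2}{2\mu}\ge-\frac{\mu T}{4q}-O(\sqrt T).$$

There are $O(\sqrt T)$ runs. The $g^*$ term and an incomplete final run each cost $O(\sqrt T)$. For $j\in S$ we conclude that

$$R_{j,T}\ge\mu\Big(1-\vartheta-\epsilon-\frac1{4q}\Big)T-O(\sqrt T).$$

Finally, multiply $\chi$ and all gradients by a small constant. The iterates and $\lambda^*$ scale by that constant, and the regret by its square. This meets the bounds $D$, $L_f$ and $D_\lambda$. ∎

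The discussion in [1] suggests that DA may reach consensus faster than GD. For robustness to conditioning, Theorems 1 and 2 rank the methods the other way. When $1/2<\vartheta<1$ and $k$ is large, DA can have linear regret on an instance class where GD always has regret $O(\sqrt T)$.

## V. Example: Eight Agents, Two of Them Unconstrained

The simulations in [1] use eight agents and $P=I-L(\mathcal G)/(d_{\max}+1)$, where $L(\mathcal G)$ is the graph Laplacian. Take their five deterministic graphs and the original algorithm, $\gamma=0$. Leave two adjacent agents unconstrained; on the path, take an end pair. Solving $(\mathcal Lh)_i=1$ at these two agents gives the following values.

| Graph | Hitting times | $\kappa$ | GD: order of $\mathcal R_T(\zeta)$ | DA: $\mathcal R_T(\infty)$, large $k$ |
|---|---|---|---|---|
| Complete | $4/3,\ 4/3$ | $1/3$ | $\min\{\zeta^2\sqrt T,\,T\}$ | $\Omega(T)$ |
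| Cube | $2,\ 2$ | $1/2$ | $\min\{\zeta\sqrt T,\,T^{3/4}\}$ | $\Omega(T)$ |
| Cycle | $3,\ 3$ | $3/4$ | $\sqrt T$ | $\Omega(T)$ |
| Star | $8/3,\ 32/3$ | $5/3$ | $\sqrt T$ | $\Theta(\sqrt T)$ |
| Path | $6,\ 9$ | $15/8$ | $\sqrt T$ | $\Theta(\sqrt T)$ |

The rows run from the largest spectral gap to the smallest, so the best-connected graph is the most sensitive to conditioning. This does not conflict with the experiments in [1], where $\zeta$ is small and all eight agents are constrained. With all agents constrained, $\kappa=0$, and the GD coefficient of $\zeta^2\sqrt T$ is exactly $k$ on every graph.

## VI. Conclusion

Whether the condition measure enters the social regret of OD-ADMM with gradient descent is decided by one number, $\vartheta=\kappa+\gamma$. The threshold is $1/2$, and the coefficient of $\zeta^2\sqrt T$ is $k(1-2\vartheta)_+$. For dual averaging on undirected networks, the threshold for a $\zeta$-free guarantee at every step constant is $1$.

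For GD, the order at $\vartheta=1/2$ on directed networks remains between the two bounds of Theorem 1. For DA, we have not settled the case $\vartheta=1$ with $\gamma<1$, small step constants when $1/2\le\vartheta<1$, the sharp dependence on finite $\zeta$, or upper bounds on directed networks.

## VII. Appendix

Part (c) of the following proposition is a form of the classical extremal characterization of hitting times [13].

**Proposition 3.**

(a) *We have $\mathcal E(p)\ge\frac12\|p^\perp\|^2$, strictly unless $p^\perp=0$. In particular, $\kappa>0$ if $S\ne[n]$, and $\kappa>1/2$ if $|S|\le n/2$.*

(b) *There is $q\in\mathbb R^n$, nonnegative on $S$, such that for all $p$,*
$$\mathcal E(p)=\mathcal E(p-w\bar p)+\kappa|\bar p|^2+\frac2n\sum_iq_i\langle p_i,\bar p\rangle .$$

(c) *Let $P$ be symmetric, and let $h_i$ be the expected hitting time of $S$ from $i$. Then $w=\mathbf 1-\mathcal Lh$, $\kappa=\bar h$, and $q=0$ on $S$.*

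*Proof.* (a) With $z=\mathcal L^+p$, we have $2\mathcal E(p)=\|\mathcal Lz\|^2+\|z\|^2-\|Wz\|^2$, where $\mathcal Lz=p^\perp$ and $\|Wz\|\le\sigma\|z\|$. Cauchy–Schwarz gives $\|w^\perp\|^2\ge n/|S|-1$.

(b) Let $G$ be the symmetric part of $\mathcal L^+$, and put $q=Gw-\kappa\mathbf 1$. Optimality of $w$ in the direction of the feasible vector supported at $i\in S$ gives $q_i\ge0$. Expanding $\mathcal E(p-w\bar p)$ gives the identity.

(c) We have $h=0$ on $S$ and $\mathcal Lh=1$ off $S$. Thus $w'=\mathbf 1-\mathcal Lh$ has mean one, vanishes off $S$, and equals $1+(Ph)_i>0$ on $S$. Moreover $Gw'=\bar h\mathbf 1-h$ equals $\bar h$ on $S$. By strict convexity on the feasible set, $w'$ is the minimizer, and its value is $\bar h$. ∎

**Lemma 4.** *For both updates, $\|\lambda_t\|\le Ct$. The sequences $r_t$, $u_t-u_{t-1}$, $v_t-u_t$ and $v_t-v_{t-1}$ are tame, and*
$$\rho\sum_t|r_{i,t}|^2-C\le K_i\le CT .$$

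*Proof.* Fix an agent and drop its index. The point $y_t$ minimizes $\phi+\langle\lambda_t,B\,\cdot\rangle$, and $y^*$ minimizes $\phi+\langle\lambda^*,B\,\cdot\rangle$. Also $B(y^*-y_t)=A(x_t-x^*)-r_t$. Hence

$$\beta_t:=\phi(y^*)-\phi(y_t)+\langle\lambda_t,B(y^*-y_t)\rangle$$

satisfies

$$0\le\beta_t\le\langle\lambda_t-\lambda^*,A(x_t-x^*)-r_t\rangle .$$

Substituting $\rho r_t=\lambda_t-\lambda_{t-1}$ gives $|\lambda_t-\lambda^*|\le|\lambda_{t-1}-\lambda^*|+\rho aD$. This proves the first claim and shows that $r_1$ and $\beta_1$ are $O(1)$.

For $t\ge2$, optimality of $y_{t-1}$ gives $\beta_{t-1}\ge\phi(y^*)-\phi(y_t)+\langle\lambda_{t-1},B(y^*-y_t)\rangle$. Subtracting $\beta_t$,

$$\rho|r_t|^2\le\beta_{t-1}-\beta_t+\langle u_t-u_{t-1},x_t-x^*\rangle. \tag{24}$$

Summing (24) proves the lower bound on $K_i$.

The last term of (24) is at most $\frac\rho2(|r_t|^2+a^2D^2)$. Multiplying by the decreasing weights $\alpha_t$ and summing shows that $r$ is tame. So are $u_t-u_{t-1}=\rho A^Tr_t$, then $v-u$, and then $v_t-v_{t-1}$. Finally, $\sum_t|r_t|^2\le CT$ gives $K_i\le\rho aD\sum_t|r_t|\le CT$. ∎

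**Lemma 5.** *For both updates, (6) holds and $R_T\ge-CT$.*

*Proof.* Convexity, Lipschitz continuity and $\beta_t\ge0$ bound the $(i,t)$ summand of $R_{j,T}$ by

$$\langle g_{i,t}+u_{i,t},x_{i,t}-x^*\rangle+\langle\lambda_i^*-\lambda_{i,t},r_{i,t}\rangle+\frac\rho2|r_{i,t}|^2+(L_f+aD_\lambda)|x_{j,t}-x_{i,t}| .$$

The two middle terms equal $(|\lambda_i^*-\lambda_{i,t-1}|^2-|\lambda_i^*-\lambda_{i,t}|^2)/(2\rho)$. Average over $i$ and sum over $t$. Then (6) follows from the definition of $v_t$ and the bounds

$$\|\lambda_T-\lambda^*\|^2\ge\tfrac12\|\lambda_T\|^2-D_\lambda^2,\qquad\sum_t\|x_t^\perp\|\le CT^{1/4}[x^\perp].$$

By optimality of $y_i^*$, each summand is at least $-(L_f+aD_\lambda)D$. This gives $R_T\ge-CT$. ∎

**Lemma 6.** *For GD, with $p$, $\nu$, $N$ and $m$ as in Theorem 1 and its proof:*

(a) *$[x^\perp]+[\delta]\le CNT^{1/4}$.*

(b) *Each $\langle\nu_{i,t},\delta_{i,t}\rangle$ is nonnegative, and $[\delta^\perp]^2+\sum_t\langle\nu_t,\delta_t\rangle/\alpha_t\le CN\sqrt T$.*

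(c) *For any fixed $n\times n$ matrix $M$, $\big|\sum_t\langle p_t,M\delta_t^\perp\rangle/\alpha_t\big|\le CN^{3/2}\sqrt T$. For $M\in\{I,\mathcal L^+\}$, the exponent $3/2$ can be replaced by $m$.*

*Proof.* (a) We have $x_{t+1}^\perp=\sum_{s\le t}W^{t-s}p_s^\perp$, and therefore

$$\frac{\|x_{t+1}^\perp\|}{\sqrt{\alpha_{t+1}}}\le\sum_{s\le t}\sigma^{t-s}(t-s+2)^{1/4}\frac{\|p_s\|}{\sqrt{\alpha_s}} .$$

The kernel is summable, so $[x^\perp]\le C[p]$. Now use $\delta_t=p_t-\mathcal Lx_t^\perp$.

(b) Normality gives $\langle\nu_{i,t},\delta_{i,t}\rangle\ge0\ge\langle\nu_{i,t-1},\delta_{i,t}\rangle$. Put $e_t=v_t-(\alpha_{t-1}/\alpha_t)v_{t-1}$. This sequence is tame by Lemma 4, because $|1-\alpha_{t-1}/\alpha_t|\le1/t$ and $\|u_t\|\le Ct$.

With $\delta_0=\nu_0=0$, subtracting consecutive updates gives

$$\delta_t+\nu_t-\nu_{t-1}=W\delta_{t-1}-\alpha_te_t .$$

Squaring both sides,

$$\|\delta_t\|^2+2\langle\nu_t,\delta_t\rangle\le\|\delta_{t-1}\|^2-(1-\sigma^2)\|\delta_{t-1}^\perp\|^2+2\alpha_t\|\delta_{t-1}\|\|e_t\|+\alpha_t^2\|e_t\|^2 .$$

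Divide by $\alpha_t$ and sum. As $\|\delta_t\|\le D$, the telescoping terms are $O(\sqrt T)$ by (3), and so is the missing term $\|\delta_T^\perp\|^2/\alpha_T$. The terms containing $e_t$ are $O(N\sqrt T)$ by (a) and Cauchy–Schwarz.

(c) The sum is at most $C[p][\delta^\perp]$ in absolute value, which proves the first claim. Suppose $P$ is symmetric and $M\in\{I,\mathcal L^+\}$. Then $Q=\mathcal LM$ is symmetric and annihilates constants. From $p_t=\delta_t+\mathcal Lx_t$,

$$\langle p_t,M\delta_t^\perp\rangle=\tfrac12\big(\langle x_{t+1},Qx_{t+1}\rangle-\langle x_t,Qx_t\rangle\big)+\langle\delta_t^\perp,(M-\tfrac12Q)\delta_t^\perp\rangle .$$

Now (3) and (b) give the bound $CN\sqrt T$. ∎
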